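# Two-strategy $q$-deformed games on undirected networks: a sharp boundary between convergence and arbitrary dynamics at strong selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an all-to-all population, the $q$-deformed dynamics of a $2\times2$ game has at most three interior fixed points and cannot oscillate. We determine how far this simplicity extends to the rate equations on dense undirected networks of communities. Let $\Delta_A$ and $\Delta_B$ be the payoff advantages of the two strategies when rare. For every $q>0$, at sufficiently strong selection and apart from borderline games, there are two possibilities. If both advantages are positive and the smaller is less than $2q$ times the larger, then the choice of network alone reproduces any smooth time-periodic flow on a torus, to arbitrary accuracy and up to a change of time unit. Stable limit cycles and strange attractors are included. For all other games, every trajectory on every such network converges to the set of fixed points. We also give explicit conditions at finite selection.

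## I. Introduction

Evolutionary games with two strategies are the standard example of simple dynamics. An infinite well-mixed population is described by one density, which moves monotonically to a fixed point [1].

Kitching and Galla [2] combined evolutionary games with the $q$-voter model [3]. In their dynamics an agent considers switching only when $q$ sampled neighbours all use the other strategy. For $2\times2$ games they found at most three interior fixed points, and they reported limit cycles for three strategies. They also defined the process on undirected graphs and studied it in the pair approximation. This raises the question of whether two-strategy dynamics must settle on every network.

Results for related rules suggest that it should. Asynchronous best response reaches equilibrium on any undirected network if all agents co-ordinate or all anti-co-ordinate [4]. A class of imitation dynamics converges on undirected community networks for potential games with population-wide payoffs [5]. The network replicator equation is simple for $2\times2$ games, although simulations show chaos for rock-paper-scissors [6]. The two-state network models in [7, 8] are chaotic, but they run in discrete time. Arbitrary dynamics is known for competing species [9], parabolic equations [10] and replicator equations [11]. In [11] the game and the number of strategies depend on the target.

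Here we keep one $2\times2$ game fixed. Agents are identical, links are undirected and updates are asynchronous. For the rate equations on dense networks at strong selection, we find exactly which games always settle, leaving aside borderline cases. The remaining games fail in the strongest way, since the network can then dictate the dynamics. The dividing line depends on $q$, and for $q>1/2$ every co-existence game is on the complicated side.

Section II defines the model and Sec. III states the results. Section IV explains the mechanism, and Sec. V discusses limitations. All proofs are in the Supplemental Material (SM).

## II. Model definitions

### A. Payoffs

As in [2], an agent with a fraction $p$ of $A$ neighbours gains $\Delta\pi(p)=up+v$ by playing $A$ instead of $B$. The advantages of the two strategies when rare are
$$\Delta_A=v,\qquad \Delta_B=-(u+v).$$
Both are positive in a co-existence game, and both are negative in a co-ordination game. They have opposite signs in a dominance game. We write $\Delta_{\min}$ and $\Delta_{\max}$ for the smaller and the larger. The intensity of selection is $\beta$, and $U=-\beta u=\beta(\Delta_A+\Delta_B)$.

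### B. $q$-deformed dynamics on networks

We use the graph rule of [2], with $q>0$. Agents switch from $B$ to $A$ and from $A$ to $B$ at rates
$$r^+(p)=p^qg^+(p),\qquad r^-(p)=(1-p)^qg^-(p),\qquad g^\pm(p)=\frac1{1+e^{\mp\beta\Delta\pi(p)}}.$$

A *network* consists of finitely many communities with population shares $\nu_i>0$, and a symmetric, irreducible, non-negative matrix $W$ with positive row sums $w_i$. Individuals in communities $i$ and $j$ are linked independently, with probability proportional to $W_{ij}/(\nu_i\nu_j)$. The resulting graph is undirected and unweighted.

### C. Rate equations for infinite populations

Let $x_i$ be the density of $A$ in community $i$, and put $P_{ij}=W_{ij}/w_i$. For large populations (SM, Sec. S1),
$$\dot x_i=(1-x_i)r^+(p_i)-x_ir^-(p_i)=\lambda(p_i)\,[F(p_i)-x_i],\qquad p=Px. \tag{1}$$
Here $\lambda=r^++r^-\in(0,1]$ and $F=r^+/\lambda$. One community gives the all-to-all equation of [2]. We will often use
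$$F'(p)=F(1-F)\left[\frac q{p(1-p)}-U\right]. \tag{2}$$

## III. Classifying the flow

Fix $q$, $\beta$ and the game. We call the model **convergent** if, on every network, every solution of Eq. (1) approaches the set of fixed points.

We call it **universal** if there is a non-empty open interval $J\subset(0,1)$ with the following property. Take any $n\ge0$ and any smooth flow
$$\dot\theta_0=1,\qquad \dot\theta=f(\theta_0,\theta),\qquad(\theta_0,\theta)\in\mathbb T\times\mathbb T^n. \tag{3}$$
Take also any smooth $\Psi:\mathbb T^{n+1}\to J$ and any $\delta>0$. Then some network has an attracting invariant torus, a $C^2$ embedded copy of $\mathbb T^{n+1}$, on which:

1. the vector field is within $\delta$ of (3) in the $C^1$ norm, after a constant rescaling of time;
2. the overall density $\sum_i\nu_ix_i$ is within $\delta$ of $\Psi$.

The return map of (3) can be any smooth diffeomorphism of $\mathbb T^n$ isotopic to the identity, and hyperbolic attractors survive $C^1$ perturbations. A universal model therefore has networks with arbitrarily many stable limit cycles, and networks with strange attractors such as Plykin's [12].

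### A. Strong selection

**Theorem 1.** *Let $q>0$ and $\Delta_A,\Delta_B\neq0$. For a co-existence game, assume also that $\Delta_{\min}\ne2q\Delta_{\max}$. Then for all sufficiently large $\beta$ the model is universal if*
$$0<\Delta_{\min}<2q\,\Delta_{\max}, \tag{4}$$
*and convergent otherwise. In the universal case, $J$ can be taken to contain any given compact subinterval of $(0,1)$ once $\beta$ is large enough.*

The required $\beta$ does not depend on the network or on the target flow. For $q>1/2$, including the undeformed case $q=1$, condition (4) says precisely that the game is a co-existence game. For $q<1/2$, a band of co-existence games around $\Delta_A=\Delta_B$ is convergent.

### B. Finite selection

**Theorem 2.** *(a) For any $q>0$, the model is convergent if $U\le4q$.*

*(b) For $q>1$, it is universal if the all-to-all equation has an interior fixed point $x^*$ with $Ux^*(1-x^*)>q+1$.*

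Consider $q>1$ and $\Delta_A=\Delta_B$, so that $x^*=1/2$ is a fixed point. Three interior fixed points appear at $U=4(q-1)$ [2]. No network oscillates up to $U=4q$, and the model is universal beyond $U=4(q+1)$. The bound in part (a) therefore cannot be raised by more than $4$.

## IV. Origin of the threshold

This section is heuristic. By Eq. (2), a co-existence game at strong selection makes $F$ decrease over most of $[0,1]$. Near the ends, the need to find $q$ agreeing neighbours makes $F$ increase. Oscillation requires communities of both kinds.

A community with very small $p$ consists almost entirely of $A$. It keeps a remnant of $B$ of size about $e^{-\beta\Delta_A}p^{-q}$, which adjusts with a delay of about $p^{-q}$. This delayed feedback can compete with the rest of the network only if size times delay is not exponentially small. The lowest sustainable $p$ is about $e^{-\beta\Delta_B}$, so the largest product is about $e^{\beta(2q\Delta_B-\Delta_A)}$. Allowing for the exchange of $A$ and $B$ gives (4).

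When (4) holds, four communities can be tuned to act as one particle with inertia and with friction of either sign. We assemble the target flow from such particles (Secs. S4 and S5). In the convergent cases we construct Lyapunov functions (Secs. S2 and S3).

## V. Discussion

At strong selection, the absence of two-strategy oscillations in [2] extends to all dense undirected networks exactly when (4) fails, apart from borderline games. Where (4) holds, no finite list of flow types can cover all networks. The attractors also matter in finite populations, which remain near them for a time exponential in the population size (Sec. S1).

Our networks are designed for the purpose. They have widely different link densities, and the motion on them is slow. We make no claim about typical networks, or about the sparse graphs simulated in [2]. The borderline games and the exact threshold at finite $\beta$ remain open.

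---

# Supplemental Material

## S1. Deriving the rate equations

Fix a network and let the population size $N$ grow. With probability tending to one, all degrees are within a factor $1+o(1)$ of their means. The adjacency matrix also differs from its mean by $O(\sqrt N)$ in operator norm [13]. Hence, uniformly over configurations, the fraction of $A$ neighbours is within $o(1)$ of the relevant $p_i$ for all but $o(N)$ agents.

The drift of $x_i$ is therefore the right-hand side of Eq. (1) plus a uniform $o(1)$. Jumps have size $O(1/N)$ and total rate at most $N$. Over a fixed time, the martingale part exceeds a fixed tolerance with probability at most $e^{-cN}$. Gronwall's inequality then gives Eq. (1), as in [14], as long as the solution stays in the open cube.

Near an attracting torus in the open cube, this estimate can be repeated $e^{cN/2}$ times. This gives the lifetime stated in Sec. V.

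## S2. Monotone response and dominance games

**Lemma S1.** *Let $F\ge F_0$, where $F_0$ is continuous and non-decreasing and $F_0(p)>p$ on $(0,\delta)$. Then every solution other than $x\equiv0$ has $\liminf_t\min_ix_i\ge\delta$.*

*Proof.* Positive coordinates stay positive, and positivity spreads along links. At an index attaining $m=\min_ix_i\in(0,\delta)$ we have $p_i\ge m$. Hence $\dot x_i\ge(\min\lambda)[F_0(m)-m]>0$. ∎

### S2.1. An energy function

Let $\phi$ be non-decreasing and $C^1$, with $\phi(0)=0$, and suppose $G=F+\phi$ is strictly increasing. Define $\psi_i\in[0,1]$ by $G(\psi_i)=x_i+\phi(p_i)$. Then $\dot x_i=\lambda(p_i)[G(p_i)-G(\psi_i)]$. Put
$$E=\sum_iw_i\left[\int_0^{x_i+\phi(p_i)}G^{-1}(s)\,ds-\int_0^{p_i}s\phi'(s)\,ds\right]-\frac12x^TWx .$$
Since $W$ is symmetric,
$$\dot E=-\mathcal D+\sum_iw_i(\psi_i-p_i)\phi'(p_i)\dot p_i,\qquad \mathcal D=\sum_iw_i|p_i-\psi_i||\dot x_i|. \tag{S1}$$
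The function $\mathcal D$ is continuous in $x$ and vanishes only at fixed points. As $\dot x$ is bounded, $\int^\infty\mathcal D\,dt<\infty$ implies convergence.

If $U\le4q$, then $F$ is strictly increasing and we take $\phi=0$. This proves Theorem 2(a), and Theorem 1 for $u\ge0$. With $\phi=0$, $E$ is the energy of Cohen, Grossberg and Hopfield [15]. Our corrections to it are in the spirit of Brayton and Moser [16].

### S2.2. Dominance games with $u<0$

By symmetry, assume $\Delta\pi\ge m>0$ on $[0,1]$.

*The case $q<1$.* We have $F/(1-F)\ge e^{\beta m}p$. By Lemma S1, a non-zero solution eventually has all $p_i\ge1-2e^{-\beta m}$. For large $\beta$, $F$ is strictly increasing on that interval. We replace $F$ elsewhere by an increasing function and use $\phi=0$.

*The case $q\ge1$.* Take $\phi'=\kappa p^q$ with $\kappa=2U^{2q+1}e^{-\beta m}$. Wherever $F'<0$ we have $p>1/U$, and so
$$F'\ge-Up^{-q}e^{-\beta m}\ge-\phi'/2 .$$
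Thus $G-\phi/2$ is non-decreasing. By convexity, every secant of $\phi$ through $p$ has slope at least $\phi'(p)/(q+1)$. Together with $\lambda\ge p^q/2$, this gives the lower bound in
$$\frac{\phi'(p_i)^2}{4(q+1)\kappa}|p_i-\psi_i|\le|\dot x_i|\le(q+U+\kappa)|p_i-\psi_i| .$$
For the upper bound, note that $\lambda(p)[F(p)-F(\psi)]$ is the right-hand side of Eq. (1) at $x=F(\psi)$. It vanishes at $p=\psi$ and is $(q+U)$-Lipschitz in $p$.

Jensen's inequality gives $\sum w_i\dot p_i^2\le\sum w_i\dot x_i^2$. By Cauchy–Schwarz, the sum in $\dot E$ in (S1) is at most
$$[4(q+1)\kappa(q+U+\kappa)]^{1/2}\,\mathcal D .$$
This is at most $\mathcal D/2$ for large $\beta$, which proves convergence.

## S3. Co-existence games with $2q\Delta_{\max}<\Delta_{\min}$

Here $q<1/2$. Constants $c,C>0$ depend only on $q$ and the game, and $o(1)$ refers to $\beta\to\infty$. A hat marks the mirror image of a quantity under the exchange of $A$ and $B$.

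### S3.1. Splitting the response

Put
$$\epsilon=r^-(0)\asymp e^{-\beta\Delta_A},\qquad\hat\epsilon=r^+(1)\asymp e^{-\beta\Delta_B},\qquad I=[\hat\epsilon/2,\,1-\epsilon/2].$$
Fix $p_0>0$ with $p_0^q\ge4p_0$ and $3p_0(\Delta_A+\Delta_B)<\Delta_{\min}$.

We have $F\ge r^+$ everywhere and $F\ge g^+$ on $[1/2,1]$. Hence $F(p)\ge\min(2p,\hat\epsilon)$ for large $\beta$. By Lemma S1 and its mirror image, we may assume that all $x_i$ and $p_i$ lie in $I$ for $t\ge0$.

On $I$ we have $\lambda\ge\lambda_0:=[\min(\epsilon,\hat\epsilon)/2]^q$. Put $\eta=\max(\epsilon,\hat\epsilon)/\lambda_0$. Our assumption on the game gives
$$\eta\le\eta/\lambda_0\le Ce^{-c\beta}. \tag{S2}$$

On $I_0=[\hat\epsilon/2,p_0]$, both $g^-$ and $r^-/r^+$ are exponentially small. Therefore
$$p\lambda'(p)/\lambda(p)=q+o(1)\quad\text{on }I_0. \tag{S3}$$
On $[0,p_0]$ we have $U/2\le(\ln r^-)'\le U$ and $(\ln r^-)''=O(1)$. Thus $r^-$ is increasing and convex there.

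Define $R=\epsilon/\lambda$ on $I_0$ and $\hat R=\hat\epsilon/\lambda$ on $[1-p_0,1-\epsilon/2]$. Extend both continuously to $\mathbb R$ by constants. Then $R$ is non-increasing, $\hat R$ is non-decreasing, and $\epsilon\le R\le\eta$. Set $G=F+R-\hat R$ on $I$. Away from its two corners,
$$0<-G'\le U\min(F,1-F). \tag{S4}$$
On $[p_0,1-p_0]$ this follows from Eq. (2). On $I_0$, $-G$ equals $[r^-(p)-r^-(0)]/\lambda(p)$ plus a constant, and (S4) follows from convexity and (S3). The third interval is the mirror image.

For a function $h$ on $I$, let $\langle h\rangle_i$ be the solution of $\dot\xi=\lambda(p_i)[h(p_i)-\xi]$ with $\xi(0)=h(p_i(0))$. This is a weighted average of past values of $h(p_i)$, with weights that do not depend on $h$. Put
$$y_i=\langle G\rangle_i=G(\psi_i),\qquad n_i=\langle R\rangle_i=R(s_i),\qquad\hat n_i=\langle\hat R\rangle_i=\hat R(\hat s_i).$$
These equations define $\psi_i\in I$, $s_i\in I_0$ and $\hat s_i\in[1-p_0,1-\epsilon/2]$. We have $x=y+\rho-n+\hat n$, where $\dot\rho_i=-\lambda(p_i)\rho_i$, so $\rho$ decays exponentially. Finally, define
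$$d_i=|p_i-\psi_i||\dot y_i|+|p_i-s_i||\dot n_i|+|p_i-\hat s_i||\dot{\hat n}_i|,$$
$$\mathcal D=\sum_iw_id_i,\qquad Y_i=x_i-\hat n_i+\hat\epsilon/2 .$$

**Lemma S2.** *For large $t$ we have $Y_i\ge cg^+(\psi_i)$. If also $|p_i-\psi_i|\le1/\beta$, then $\dot y_i^2\le C\beta Y_id_i$.*

*Proof.* Let $h=F-\hat R+\hat\epsilon/2$. Then $h\ge cg^+$ on $I$, for the following reasons.

- On $I_0$, $h=1-o(1)$.
- On $[p_0,1-p_0]$, $F\ge p_0^qg^+$ and $\hat R=o(g^+)$.
- Beyond $1-p_0$, $h=(r^+-\hat\epsilon)/\lambda+\hat\epsilon/2\ge r^+/2$.

The function $h_1=h+R-R(p_0)$ equals $G$ plus a constant, and $h\le h_1\le2h$. Hence $\langle h\rangle_i\ge h_1(\psi_i)/2\ge cg^+(\psi_i)$. The first claim follows because $Y_i=\langle h\rangle_i+\rho_i$.

For the second claim, let $p'$ lie between $p_i$ and $\psi_i$. On this interval $g^\pm$ vary by bounded factors. By (S4) and $F\le g^+/\lambda$,
$$\lambda(p_i)|G'(p')|\le C\beta g^+(\psi_i)\left[\Big(\frac{p_i}{p'}\Big)^q+\Big(\frac{1-p_i}{1-p'}\Big)^q\right].$$
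The bracket has mean at most $2/(1-q)$ over the interval. Thus $|\dot y_i|\le C\beta Y_i|p_i-\psi_i|$. ∎

### S3.2. The Lyapunov function

Regard
$$E=\sum_iw_i\left[\int^{\hat n_i}\hat R^{-1}-\int^{n_i}R^{-1}\right]-\frac12x^TWx$$
as a function of $y+\rho$, $n$ and $\hat n$. Let $E^*$ be its minimum at fixed $y+\rho$, with $n_i$ and $\hat n_i$ varying over the ranges of $R$ and $\hat R$. In this section, stars denote values at a minimiser. The first-order conditions, including those at the endpoints, give $n_i^*=R(p_i^*)$ and $\hat n_i^*=\hat R(p_i^*)$.

Put
$$\mathcal L=E-2E^*-\sum_iw_i\int^{y_i}G^{-1}.$$
Combining a partial minimum with the gap above it is a device from min–max optimisation [17]. The function $\mathcal L$ is bounded and Lipschitz in time. By the envelope theorem, for almost all $t$,
$$\dot{\mathcal L}=-\mathcal D+2\sum_{ij}W_{ij}(e_i-\hat e_i)\dot y_j+O(|\dot\rho|),\qquad e_i=n_i-n_i^* . \tag{S5}$$

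We must show that the double sum is small compared with $\mathcal D$. Put $\tau_i=\ln(n_i/n_i^*)$. Then $|\tau_i|\le C\beta$, $|e_i|\le\eta$ and $e_i^2\le\eta e_i\tau_i$. We also use
$$\max(a,b)\,|\ln(a/b)|\le C\beta|a-b|\qquad\text{for }a,b\in[\epsilon,\eta]. \tag{S6}$$

**Lemma S3.** *For large $t$,*
$$\mathcal A:=\sum_{ij}W_{ij}\,(e_i\tau_iY_j+\hat e_i\hat\tau_i\hat Y_j)\le C\beta\,\mathcal D/\lambda_0 .$$

*Proof.* Let $\ell=p+\hat\epsilon/2=P(Y+\hat n)$ and $\ell^*=p^*+\hat\epsilon/2=P(Y+e+\hat n^*)$. Expanding gives
$$\sum_iw_i(n_i\ell_i-n_i^*\ell_i^*)\tau_i=\sum_{ij}W_{ij}\left[e_i\tau_iY_j-n_i^*\tau_ie_j+(n_i\hat n_j-n_i^*\hat n_j^*)\tau_i\right]. \tag{S7}$$
Add the mirror identity. The last terms combine to
$$\sum_{ij}W_{ij}(n_i\hat n_j-n_i^*\hat n_j^*)\ln\frac{n_i\hat n_j}{n_i^*\hat n_j^*}\ge0 .$$
It remains to bound the left side and the middle terms.

*The left side.* We drop the index and show that $(n\ell-n^*\ell^*)\tau\le C\beta d/\lambda_0$. Moving $p^*$ to the nearest point of $I_0$ leaves $n^*$ unchanged and cannot decrease this expression. So we may assume $p^*\in I_0$.

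By (S3), the quantity $-d\ln R/d\ln\ell$ lies in $[q/2,\,q+1/2]$ on $I_0$, and $q+1/2<1$. With $\tilde\ell=s+\hat\epsilon/2$, it follows that $n^*\ell^*=n\tilde\ell e^{\gamma\tau}$ for some $\gamma\ge c$. The expression therefore equals
$$n\tilde\ell\,(\ell/\tilde\ell-e^{\gamma\tau})\,\tau .$$
It is positive only if $\gamma\tau$ lies between $0$ and $\ln(\ell/\tilde\ell)$, and it is then at most $n|p-s||\tau|$.

In that case $|\tau|\le C|\ln(n/R(p))|$. For $p\le p_0$ this follows from the lower bound $q/2$. For $p>p_0$ it follows from $\tau>0$ and $n^*\ge R(p)$. By (S6), the expression is at most $C\beta|p-s||n-R(p)|\le C\beta d/\lambda_0$.

*The middle terms.* By (S6), their sum is at most $C\beta\sum W_{ij}|e_i||e_j|$ in size. Pairs with $Y_i,Y_j\ge1/4$ contribute at most $C\beta\eta\mathcal A$. If $Y_j<1/4$, then $|e_j|\le Cd_j/\lambda_0$, as we see in two cases.

- If $p_j\ge2p_0$, then $p_j^*\ge p_j-2\eta\ge p_0$. Hence $n_j^*=R(p_j)$ and $d_j\ge\lambda_0p_0|e_j|$.
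- If $p_j<2p_0$, note that $y_j<0.3$ while $G\ge1/2$ up to $3p_0$. Hence $\psi_j>3p_0$ and $d_j\ge\lambda_0p_0/5$.

The remaining pairs thus contribute at most $C\beta\eta\mathcal D/\lambda_0$. Altogether $(1-C\beta\eta)\mathcal A\le C\beta\mathcal D/\lambda_0$, and (S2) completes the proof. ∎

We now bound $\sum W_{ij}|e_i||\dot y_j|$. Indices $j$ with $|p_j-\psi_j|>1/\beta$ contribute at most $\beta\eta\mathcal D$. By Cauchy–Schwarz and Lemmas S2 and S3, the others contribute at most
$$(\eta\mathcal A)^{1/2}(C\beta\mathcal D)^{1/2}\le C\beta(\eta/\lambda_0)^{1/2}\,\mathcal D .$$
The same bounds hold for $\hat e$. By (S2) and (S5), we obtain $\dot{\mathcal L}\le-\mathcal D/2+O(|\dot\rho|)$ for large $\beta$.

Hence $\mathcal D$ is integrable. Since $G$, $R$ and $\hat R$ are Lipschitz, $\dot x$ is square integrable. It is also uniformly continuous, so $\dot x\to0$. This completes the convergent half of Theorem 1.

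## S4. Mechanical systems with a prescribed flow

Call an invariant $C^2$ torus *normally attracting* if the linearised flow contracts its normal directions uniformly and exponentially, at more than twice any tangential rate. We use two standard results.

**Persistence [18].** A normally attracting torus survives $C^2$-small changes of the vector field. The new torus is normally attracting and $C^2$-close to the old one.

**Fast variables [19].** Let $\dot y=f(y,z,\varepsilon)$, $\varepsilon\dot z=g(y,z,\varepsilon)$ be smooth. Suppose that $g(y,h(y),0)=0$, and that all eigenvalues of $\partial_zg$ there have negative real part. If $\dot y=f(y,h(y),0)$ has a normally attracting torus, then so does the full system for small $\varepsilon>0$. It is $C^2$-close to the lift of the original torus.

In both cases the vector fields on the tori are $C^1$-close. We apply these results finitely many times, fixing each small parameter before choosing the next.

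**Proposition S4.** *Fix $\kappa>0$, a flow (3), a smooth function $\sigma$ on $\mathbb T^{n+1}$ and $\delta>0$. There is a system*
$$\ddot Z_j+\eta_j\dot Z_j+\kappa Z_j^3=-w_j^{-1}\partial_jQ(Z), \tag{S8}$$
*with $w_j>0$, $\eta_j\in\mathbb R$ and $Q$ a quadratic polynomial, that has a normally attracting torus. After rescaling time, the flow on it is $\delta$-close to (3) in $C^1$. A positive multiple of $Z_1$ is $\delta$-close to $\sigma$ there.*

*Proof.* We pass through systems with masses, a potential $V(z)$ and a friction force $-\Gamma(z)\dot z$, where $\Gamma$ is symmetric. We specify $\Gamma$ through the form $\dot z^T\Gamma\dot z$.

*Step 1: a clock that drives the target.* Let $\Omega=2+\cos\varphi$, $V=\Lambda\sin\varphi$ and $\gamma=-\Omega'-V'/\Omega$. The equation $\ddot\varphi+\gamma(\varphi)\dot\varphi=-V'(\varphi)$ has the periodic orbit $\dot\varphi=\Omega(\varphi)$. Its multiplier is
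$$\exp\oint\frac{V'}{\Omega^2}\,d\varphi=\exp\left(-2\pi\Lambda/3^{3/2}\right).$$
Let $\theta_0=\Theta(\varphi)$ be the phase that advances uniformly on this orbit. Add angles $\theta\in\mathbb T^n$ of small mass, and use the friction form
$$\gamma\dot\varphi^2+\big|\dot\theta-f(\Theta,\theta)\,\Theta'\dot\varphi\big|^2 .$$
Imposing a velocity constraint through friction is a classical method [20].

The variable $\dot\theta$ is fast. In the reduced system the clock is unchanged and $\dot\theta=f\dot\theta_0$. The torus $\dot\varphi=\Omega$ carries a constant multiple of (3), which does not depend on $\Lambda$. It is therefore normally attracting for large $\Lambda$.

*Step 2: Euclidean coordinates.* Replace each angle by a planar particle with that polar angle and radius $r$. Add $K^2(r-1)^2/2$ to $V$, and $K\dot r^2$ to the friction form. For large $K$, the variables $K(r-1)$ and $\dot r$ are fast and relax to zero, which recovers Step 1. Extend $V$ and $\Gamma$ smoothly, with compact support, from a neighbourhood of the product of unit circles.

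*Step 3: constant friction.* Write $\dot z^T\Gamma\dot z=\sum_k\gamma_k(z)\ell_k(\dot z)^2$ with fixed linear forms $\ell_k$. Choose $C$ so that all $\gamma_k+C>0$. Following Nash [21], let $h$ have the components
$$h_k=L^{-1}\sqrt{\gamma_k+C}\,\big(\cos L\ell_k(z),\ \sin L\ell_k(z)\big).$$
Then $\Gamma=\Gamma_0+Dh^TDh+O(L^{-2})$, with all derivatives, for a constant symmetric matrix $\Gamma_0$.

Give $z$ the friction $\Gamma_0$. Add massless coordinates $s$ with unit friction and potential $K|s-h(z)|^2/2$. The variable $\xi=K(s-h)$ obeys $\dot\xi=-K(\xi+Dh\,\dot z)$, so it is fast for large $K$. It exerts the force $Dh^T\xi$ on $z$, which reduces to $-Dh^TDh\,\dot z$ as required. Now give $s$ a small mass, which makes $\dot s$ fast.

The mass and friction matrices are now constant, and a linear change of coordinates diagonalises both.

*Step 4: the potential.* A coordinate with mass $\varepsilon^2$ and friction $\varepsilon$ is fast near a non-degenerate minimum of the potential in that coordinate. Eliminating it replaces the potential by its minimum value.

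We use this first to add the coordinate $z_1$, with potential $(z_1-\sigma)^2$. Here $\sigma$ is extended to a smooth function of the existing coordinates.

Call a potential *basic* if it is a quadratic polynomial plus $\sum_j\kappa_jz_j^4$ with $\kappa_j\ge0$. Call it *available* if it can be approximated on compact sets, with any number of derivatives, by non-degenerate partial local minima of basic potentials. Available potentials are closed under sums, limits and non-degenerate partial minimisation. For affine $\ell$ and $K\to\infty$,
$$\min_s\,[s^4+K(s-\ell)^2]\to\ell^4,\qquad\frac{(\ell+K)^4}{4K}-(\text{quadratic})\to\ell^3,\qquad\min_s\,[s^2-2s\ell^2]=-\ell^4 .$$
The first two formulas give all cubic polynomials. The third then gives all quartic ones. For a monomial $z_iz_jM(z)$ of higher degree,
$$\min_s\,[sM+K(s-z_iz_j)^2]=z_iz_jM-M^2/(4K).$$
By induction on the degree, all polynomials are available, and hence so are all smooth functions.

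We may therefore take the potential to be basic. By persistence we may also take all $\kappa_j>0$. Rescaling each coordinate by a positive factor gives (S8). ∎

## S5. Building the networks

Until the last step we allow one-way links. In such a link, a community receives input from an earlier one without acting back on it.

### S5.1. Sources and cells

A *source* is a two-community network resting at a linearly stable fixed point, with densities $0<x_B<x_A<1$. Links to it supply any constant input in $(x_B,x_A)$.

Let $F(x^*)=x^*$, with $k=-F'(x^*)=Ux^*(1-x^*)-q>1$. Let $\bar p$ be a point with $D=F'(\bar p)>0$. Write $\bar y=F(\bar p)$, $\lambda_*=\lambda(x^*)$ and $\mu=\lambda(\bar p)$.

A *cell* consists of four communities with densities $x_\pm$ and $y_\pm$. Their inputs are, respectively,
$$x^*+a(x_\mp-x^*)+b(y_\pm-\bar y)+I_\pm,\qquad\bar p+c(x_\pm-x^*)+d(y_\pm-\bar y). \tag{S9}$$
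Here $a,b,c>0$ and $d\ge0$, and $I_\pm$ are small additional inputs. The internal links are symmetric if $x_\pm$ have total weight $w$ and $y_\pm$ have total weight $wb/c$. We impose three conditions.

**(C1)** The source can supply the constants in (S9). That is, $a+b<1$ and $c+d<1$, and
$$\frac{x^*-ax^*-b\bar y}{1-a-b}\quad\text{and}\quad\frac{\bar p-cx^*-d\bar y}{1-c-d}\quad\text{lie in }(x_B,x_A).$$

**(C2)** With $\ell=1-Dd>0$ and $\omega=\mu\ell$, we have $\lambda_*(ka-1)=\omega$ and $\lambda_*kb\,\mu Dc=\omega^2$.

**(C3)** Let $Y(x)$ be the stationary value of $y_\pm$ near $\bar y$ when $x_\pm=x$. Let $F^{-1}$ be the local inverse of $F$ at $x^*$. Then $K=F^{-1}-bY$ has positive Schwarzian derivative at $x^*$, where $SK=K'''/K'-\frac32(K''/K')^2$.

**Lemma S5.** *A source and a cell exist under the hypothesis of Theorem 2(b). They also exist under (4) for large $\beta$.*

*Proof.* Let $H=\ln[F/(1-F)]$. At $x^*$ we have $H'<0<H'''$, so $SH<0$. The chain rule gives $SF=SH-H'^2/2$, and hence
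$$S(F^{-1})=-\frac{SF}{F'^2}\ge\frac1{2[x^*(1-x^*)]^2}\ge8. \tag{S10}$$

*Strong selection.* By symmetry, assume $\Delta_A<2q\Delta_B$. For large $\beta$ there is a fixed point $x^*\to\Delta_A/(\Delta_A+\Delta_B)$, with $k\asymp\beta$ and $\lambda_*\asymp1$. Choose
$$\frac{\Delta_A}{2q}<\chi<\min\Big(\Delta_B,\frac{\Delta_A}q\Big),\qquad\bar p=e^{-\beta\chi}.$$

For the source, take $p_A=(1-\rho)x_B+\rho x_A$ and $p_B=(1-\rho)x_A+\rho x_B$, with $\rho$ small and fixed. Consider the box $x_B\le\rho/2$, $1-x_A\le\rho/2$. On it, both $p_A$ and $1-p_B$ lie in $[\rho/2,2\rho]$. For large $\beta$, the map $x\mapsto F(Px)$ contracts this box into itself, with $|F'|<1$. Its fixed point is linearly stable by diagonal dominance. Moreover $x_B\le Ce^{-\beta\Delta_B+2U\rho}=o(\bar p)$ if $\rho$ is small enough.

Put $m=1-\bar y\asymp e^{-\beta(\Delta_A-q\chi)}$. Then $\mu\asymp e^{-q\beta\chi}$ and $D\asymp m/\bar p$, and $F^{(j)}(\bar p)=O(m\bar p^{-j})$ for $j=1,2,3$. Condition (C2) holds with
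$$d=0,\qquad a=\frac{1+\mu/\lambda_*}k,\qquad b=\frac1k,\qquad c=\frac\mu{\lambda_*D}.$$
We have $a,b\to0$ and $c/\bar p\asymp e^{-\beta(2q\chi-\Delta_A)}\to0$, which gives (C1).

The first three derivatives of $Y(x)=F(\bar p+c(x-x^*))$ at $x^*$ tend to zero. Those of $kF^{-1}$ are bounded, and the first equals $-1$. Since $kK=kF^{-1}-Y$, (S10) gives (C3).

*Finite selection, $q>1$.* Now $F'(0)=F'(1)=0$. Take $p_A=(1-\rho)x_A+\rho x_B$ and $p_B=(1-\rho)x_B+\rho x_A$. For small $\rho$, the same contraction argument gives a source with $x_B$ and $1-x_A$ as small as we wish.

Interior fixed points of $F$ are the zeros of $(q-1)\ln[p/(1-p)]+\beta\Delta\pi(p)$. This function rises from $-\infty$, then falls, then rises again. The zero $x^*$ lies on the falling part. The first rising part therefore contains a simple zero $\bar p$, at which $\bar y=\bar p$ and $D>1$.

Fix a small $b>0$. For small $\ell>0$, determine $a$, $c$ and $d$ from (C2). As $\ell\to0$ we have $a\to1/k$, $d\to1/D$ and $c=c_0\ell^2$ with $c_0$ constant. Thus (C1) holds.

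Substitute $Y=\bar y+\ell\upsilon$ in the stationary equation and divide by $\ell^2$. This gives
$$\upsilon=Dc_0(x-x^*)+\tfrac12F''(\bar p)d^2\upsilon^2+O(\ell),$$
smoothly in $\ell$. Hence the first three derivatives of $Y$ at $x^*$ are $O(\ell)$, and (S10) gives (C3). ∎

### S5.2. A cell acts as a particle

Put $z=(x_+-x_-)/2$, $y=(y_+-y_-)/2$ and $I=(I_+-I_-)/2$. Let $\zeta=\omega z-\lambda_*kby$. By (C2), the linearised equations for these antisymmetric variables are
$$\dot z=\zeta-\lambda_*kI,\qquad\dot\zeta=-\omega\lambda_*kI .$$
The two symmetric deviations have the matrix
$$B=\begin{pmatrix}-\lambda_*(ka+1)&-\lambda_*kb\\ \mu Dc&-\omega\end{pmatrix},$$
which has negative trace and positive determinant.

Set $z=\varepsilon Z$ and $\zeta=\varepsilon^2\Xi$, and write the symmetric deviations as $\varepsilon^2M$. Suppose that $I_\pm=O(\varepsilon^3)$, with $\omega\lambda_*kI=\varepsilon^3\mathcal I$. Without input, the cell is invariant under exchange of the two signs. Taylor expansion therefore gives
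$$\dot Z=\varepsilon\Xi+O(\varepsilon^2),\qquad\dot\Xi=\varepsilon\,[-\mathcal I+\alpha_1Z^3+Z\,\alpha_2\cdot M]+O(\varepsilon^2),$$
$$\dot M=BM+Z^2\alpha_3+O(\varepsilon).$$
The remainders are smooth, and the constants $\alpha_i$ depend only on the cell. The variable $M$ is fast. In the time $\varepsilon t$, the reduced equation is
$$\ddot Z+\kappa Z^3=-\mathcal I \tag{S11}$$
for some constant $\kappa$.

To find $\kappa$, consider stationary states with constant $I_\pm=\pm I$. They satisfy
$$K(x_\pm)-K(x^*)=a(x_\mp-x^*)\pm I,$$
and $K'(x^*)=-a$ by (C2). The sum of these two equations gives a symmetric deviation $K''z^2/(4a)+O(z^4)$. Their difference then gives
$$I=\Big(\frac{K'''}6+\frac{K''^2}{4a}\Big)z^3+O(z^5)=-\frac a6\,(SK)\,z^3+O(z^5).$$
Comparison with (S11) shows that $\kappa=\omega\lambda_*ka\,SK/6$. This is positive by (C3).

Now take a system (S8) with this $\kappa$. Use one cell of weight $w_j$ for each coordinate. We obtain $\mathcal I_j=\eta_j\Xi_j+w_j^{-1}\partial_jQ$ as follows.

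- Changing $a$ and $b$ adds $-z\,\delta a+y\,\delta b$ to $I$. Changes of order $\varepsilon$ give $\eta_j\Xi_j$. A further change of $a$, of order $\varepsilon^2$, gives the diagonal term of $Q$.
- For a mixed derivative $Q_{jl}$, add links of weight $\varepsilon^2|Q_{jl}|/(\omega\lambda_*k)$. Join $x_\pm$ in cell $j$ to $x_\pm$ in cell $l$ if $Q_{jl}>0$, and to $x_\mp$ otherwise.
- Linear terms of $Q$ come from opposite shifts, of order $\varepsilon^3$, in the constant inputs of $x_+$ and $x_-$.

The links to the source are readjusted to keep the intended total weights and constant terms. This is possible for small $\varepsilon$ because (C1) is an open condition. The fast-variable theorem now transfers the torus of Proposition S4 to the coupled cells. All tangential rates on it are $O(\varepsilon)$.

### S5.3. The overall density

By Koenigs' linearisation theorem [22], the limit
$$\Phi(s)=\lim_{m\to\infty}F^{m}\big(x^*+(-k)^{-m}s\big)$$
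exists locally uniformly near $0$, where $F^m$ is the $m$th iterate. It is a diffeomorphism onto an interval $J\ni x^*$, which does not depend on the target.

At strong selection $J$ can be enlarged. For fixed small $\gamma$ and large $\beta$, the inverse of the decreasing branch of $F$ contracts $[\gamma,1-\gamma]$ into itself. The relation $\Phi(-ks)=F(\Phi(s))$ then extends $J$ over that interval.

Apply Proposition S4 with $\sigma=\Phi^{-1}\circ\Psi$. Append a one-way chain of $m$ communities, with densities $\xi_1,\dots,\xi_m$. The first has input $p_1=x^*+\alpha(x_+-x^*)$, obtained from cell 1 and the source. Each later one has input $p_{j+1}=\xi_j$.

We can choose an even $m=O(\ln\varepsilon^{-1})$ and $\alpha\in(0,1)$ so that $p_1=x^*+k^{-m}s(t)$ on the torus. Here $s$ is as close to $\sigma$ as we wish, and $\dot s=O(\varepsilon)$.

The chain and the source contract at rates that do not depend on $\varepsilon$, and the linearisation is block triangular. For small $\varepsilon$, the torus therefore extends to a normally attracting torus of the whole one-way system.

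On this torus, each $\xi_j(t)$ is an average of past values of $F(p_j)$. Values older than $L=\ln^2\varepsilon^{-1}$ have total weight at most $e^{-L\min\lambda}$. Let $I_t$ be the range of $p_1$ over $[t-mL,t]$. By induction along the chain, $\xi_m(t)$ lies within $C^me^{-L\min\lambda}$ of $F^m(I_t)$. Both this error and $\varepsilon mL$ tend to zero. Hence $\xi_m=\Phi(s)+o(1)$, which is as close to $\Psi$ as required.

### S5.4. Making all links reciprocal

Multiply the internal weights of the source by a large number $T$. Give the input links of the $j$th chain community total weight $T^{-j}$. Now regard every link as undirected.

As $T\to\infty$, the matrix $P$ converges to that of the one-way system. The torus lies in the open cube, where Eq. (1) is smooth, so it persists for large $T$.

The shares $\nu_i$ do not enter Eq. (1). We may therefore give almost all of the population to the last community in the chain. This proves universality, and completes the proofs of Theorems 1 and 2. ∎
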